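\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\st}{st}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of finite-length convergence]{The limits of finite-length convergence for matrix rank minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask which convergence guarantees are attainable when a convex Lipschitz loss is penalized by the matrix rank. Yu and Zhang stated that their smoothing proximal gradient (SPG) algorithm generates a sequence of finite length whose limit is a lifted stationary point of the capped-$\ell_1$ relaxation. We show that for $m\times n$ matrices with $m\ge3$ and $n\ge2$, no deterministic algorithm has this property for all losses, if the limit is required to be no worse than the initial point. This holds for $C^\infty$ coercive losses, even when the algorithm may evaluate all derivatives at finitely many arbitrary points between two iterates. Moreover, a single random loss defeats, with probability one, every randomized algorithm that evaluates the loss only at its iterates. We then prove two converse results, given bounds on the Lipschitz constant and on a level set. Randomization and additional evaluations together attain the guarantee for all sizes. For sparse and group sparse vectors neither is needed.
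\end{abstract}

\keywords{rank minimization, lifted stationary point, finite length, oracle lower bound}
\subjclass[2020]{15A03, 90C26, 90C60, 65K05}

\maketitle

\section{Introduction}

Many methods for low-rank matrix recovery are obtained by applying a sparse recovery method to the singular values. In this paper, we exhibit a convergence guarantee that cannot be transferred in this way or in any other. The model is
\begin{equation}\label{l0}
\min\ \F_{\ell_0}(X):=f(X)+\lambda\rank(X),
\end{equation}
where $X\in\R^{m\times n}$ $(n\le m)$, $\lambda>0$, and the loss $f:\R^{m\times n}\to[0,\infty)$ is convex and has Lipschitz constant $L_f$. Its capped-$\ell_1$ relaxation is
\begin{equation}\label{lc}
\min\ \F(X):=f(X)+\lambda\sum_{i=1}^n\phi(\sigma_i(X)),\qquad \phi(t)=\min\{1,t/\nu\}.
\end{equation}

For sparse vectors, Bian and Chen \cite{BC20} proved that such a relaxation is exact, and that the whole sequence of their smoothing proximal gradient (SPG) algorithm converges to a lifted stationary point. Yu and Zhang \cite{YZ21} showed that \eqref{l0} and \eqref{lc} have the same global minimizers if $\nu<\lambda/L_f$, and they proposed a matrix SPG algorithm with summable smoothing parameters. For a loss with Lipschitz gradient, used as its own smoothing function, Lemmas 3.5 and 3.7 and Theorem 3.9 of \cite{YZ21} assert that bounded iterates satisfy
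\begin{itemize}
\item[(P1)] $\sum_{k}\|X^{k+1}-X^k\|_F<\infty$;
\item[(P2)] $\bar X=\lim_k X^k$ is a lifted stationary point of \eqref{lc};
\item[(P3)] $\F(\bar X)\le\F(X^0)$.
\end{itemize}
Some condition like (P3) is indispensable, because the zero matrix is always a lifted stationary point.

This assertion is remarkable, since no Kurdyka--\L ojasiewicz (KL) inequality is assumed. In convex minimization, gradient and proximal trajectories have finite length without it \cite{DDDL15}. In nonconvex minimization, finite length is normally deduced from it; see \cite{ABS13}, and \cite{T26b,XLP26} for methods with vanishing smoothing. However, the proof of (P2) in \cite[Proposition 3.8]{YZ21} discards the term $\gamma_k\mu_k^{-1}(X^{k+1}-X^k)$, which need not tend to zero. One may hope to recover the result by another parameter rule or by another algorithm.

The counterexamples known to us do not exclude this, because each concerns a particular method. Gradient descent may fail to converge for a smooth nonconvex function \cite{AMA05,C44}, and several other methods may fail for a smooth convex function \cite{BP22}. A projected descent method on matrices of bounded rank may converge to a nonstationary point \cite{LKB23}. Tao \cite{T26a} recently gave counterexamples to whole-sequence convergence of variable-smoothing splitting methods. Lower bounds on the path length of gradient descent are proved in \cite{GBR21}. The lower bounds for stationary points in \cite{BM20,V93} do apply to all algorithms, but they count evaluations and not distance. Motivated by this, we ask whether any algorithm has the properties (P1)--(P3).

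Our contributions are summarized in Table \ref{tab}. For $m\ge3$ and $n\ge2$, we first prove that every deterministic algorithm fails on some $C^\infty$ convex loss, whatever finite line searches or inner loops it uses. In particular, \cite[Theorem 3.9]{YZ21} does not hold. Next, we prove the same for randomized algorithms that evaluate the loss only at their iterates. Then we show that these restrictions are needed. Randomization combined with additional evaluations achieves (P1)--(P3), and for sparse vectors a deterministic algorithm achieves them without additional evaluations.

\begin{table}[ht]
\caption{Can (P1)--(P3) be guaranteed under Assumptions 1--3 below?}\label{tab}
\centering\small
\begin{tabular}{llcc}
\toprule
Algorithm & Evaluations & $m\ge3$, $n\ge2$ & Sparse vectors, or $n=1$\\
\midrule
deterministic & at the iterates & no (Theorem \ref{th:det}) & yes (Theorem \ref{th:vec})\\
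deterministic & anywhere & no (Theorem \ref{th:det}) & yes\\
randomized & at the iterates & no (Theorem \ref{th:rand}) & yes\\
randomized & anywhere & yes (Theorem \ref{th:pos}) & yes\\
\bottomrule
\end{tabular}
\end{table}

We do not decide the first three rows for $2\times2$ matrices. Also, our lower bounds concern the general convex losses of \cite{YZ21} and make no claim about the subclass of $\ell_1$ losses.

\medskip
\noindent\textbf{Notations.} Smooth means $C^\infty$. The \emph{jet} of a function at a point consists of its value and all its derivatives there. The \emph{length} of a sequence is the sum of the distances between consecutive terms. We write $\B=[-1,1]^2\times[1,8]$, with coordinates $(x,y,z)$, and $e_1=(1,0,0)^T$. A \emph{critical point} of a function on $\B$ is an interior point at which the gradient vanishes.

For a compact interval $J$, let $2J$ be the concentric interval of twice the length. For compact intervals $J\subset\inte J'$, fix a smooth $\eta_{J,J'}:\R\to[0,1]$ that vanishes exactly on $J$, equals $1$ outside $J'$, and has nonzero derivative on $(\inte J')\setminus J$. Thus it is nondecreasing as one moves away from $J$. We put $\eta_J=\eta_{J,2J}$. Finally, $\chi:\R\to[0,1]$ is a smooth function equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$.

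\section{A reduction of \eqref{lc} to three variables}

In this section, we specify the class of algorithms and embed a family of functions on $\B$ into \eqref{lc}. The following assumptions are in force throughout.

Assumption 1. $f$ is convex, nonnegative and $L_f$-Lipschitz in the Frobenius norm.

Assumption 2. $0<\nu<\lambda/L_f$.

Assumption 3. $\|X\|_F\le R$ whenever $f(X)\le\F(X^0)$.

\subsection{Lifted stationary points and algorithms for \eqref{lc}}

By Definition 2.1, Proposition 2.2 and Lemma 2.4 of \cite{YZ21}, $X$ is a lifted stationary point of \eqref{lc} if and only if all its nonzero singular values are at least $\nu$ and
\begin{equation}\label{ls}
X^TG=0,\quad GX^T=0\qquad\text{for some }G\in\partial f(X).
\end{equation}
At such a point $\F(X)=\F_{\ell_0}(X)$, while $\F\le\F_{\ell_0}$ everywhere. Every local minimizer of \eqref{lc} is a lifted stationary point \cite[Theorem 2.3]{YZ21}. The tangent vectors at $X$ to the matrices of the same rank have the form $AX+XB$. Hence, for smooth $f$, \eqref{ls} says that $f$ has zero derivative at $X$ along every smooth curve of constant rank.

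\begin{defi}\label{def:alg}
A deterministic algorithm knows $\lambda,\nu,L_f,R,X^0$ and performs an infinite sequence of actions, each determined by the answers received so far. An action is either the announcement of the next iterate or a query at an arbitrary matrix. A query returns the value and a subgradient of $f$, and the whole jet if $f$ is smooth.

A randomized algorithm depends in addition, measurably, on a random seed that is independent of $f$. An algorithm is single-sequence if it makes its queries exactly at its iterates. A run succeeds if it announces infinitely many iterates and they satisfy {\rm(P1)--(P3)}.
\end{defi}

No limit is placed on computation or memory. An algorithm that stops is regarded as repeating its last iterate.

\subsection{Admissible functions}

We call a smooth function $u\ge0$ on $\B$ \emph{admissible} if $zu+Cx^2$ is convex for some constant $C$. Sums and positive multiples of admissible functions are admissible. For $\delta>0$ and $s\in\{3,6\}$, let
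\[
\psi_\delta(v)=\begin{cases}\exp\big(-10/(|v|-\delta)\big),&|v|>\delta,\\0,&|v|\le\delta,\end{cases}
\qquad p_s(z)=\frac{(z-s)^2}{z}.
\]
Note that $p_s'(z)$ has the sign of $z-s$.

\begin{lemma}\label{lem:adm}
The following statements hold.
\begin{itemize}
\item[(i)] If $w$ is smooth and $|w|\le1$, then $u=z^{-2}\psi_\delta(y-w(x))$ is admissible. The Hessian of $zu$ in the variables $(y,z)$ is positive definite where $|y-w(x)|>\delta$.
\item[(ii)] Let $\eta\ge0$ be smooth on $\R$ with $\eta''$ bounded. Let $H(x,z)\ge0$ be smooth with $(zH)_{zz}\ge1$. Then $\eta(x)H(x,z)$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $t=|v|-\delta\in(0,2]$, then
$\psi_\delta\psi_\delta''=(1-t/5)(\psi_\delta')^2>\frac12(\psi_\delta')^2$.
The Hessian of $(v,z)\mapsto\psi_\delta(v)/z$ has determinant $(2\psi_\delta\psi_\delta''-(\psi_\delta')^2)/z^4$. So it is positive definite for these $v$, and it is zero for $|v|\le\delta$. The substitution $v=y-w(x)$ pulls this form back and adds a bounded multiple of $e_1e_1^T$.

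(ii) Taylor's formula and $\eta\ge0$ give the classical inequality $(\eta')^2\le2\eta\sup|\eta''|$. Thus, in the Hessian of $z\eta H$, the $zz$ entry is at least $\eta$, the $xz$ entry is $O(\sqrt\eta)$ and the $xx$ entry is bounded. Adding a large constant to the $xx$ entry makes the matrix positive semidefinite.
\end{proof}

Let $W(z)=\psi_{5/2}(z-9/2)/z$. Then $zW$ is convex on $[1,8]$ and $W$ vanishes exactly on $[2,7]$. Logarithmic differentiation shows that $W'<0$ on $[1,2)$ and $W'>0$ on $(7,8]$. With $I_0=[-\frac12,\frac12]$, define
\begin{equation}\label{g0}
E_0(x,z)=W(z)+\eta_{I_0}(x)\big(1+p_3(z)\big),\qquad g_0=z^{-2}\psi_{1/4}(y)+E_0 .
\end{equation}
Both functions are admissible, and $g_0$ vanishes exactly on $I_0\times[-\frac14,\frac14]\times[2,7]$. We fix $c>1$ such that $zg_0+(c-1)x^2$ is convex.

\subsection{Relationship between \eqref{lc} and admissible functions}

The next result uses the curvature of the set of rank-one matrices to cancel the term $cx^2$.

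\begin{prop}\label{pro:emb}
Let $m\ge3$, $n\ge2$, and let $\lambda,L_f,\nu$ satisfy Assumption 2. There exist $\tau,R,L>0$, a matrix $X^0$ and a Lipschitz map $\Pi:\R^{m\times n}\to\B$ with the following property. To every smooth $g$ on $\B$ such that
\begin{equation}\label{class}
g\ge g_0,\qquad \|g-g_0\|_{C^2}\le\tau,\qquad zg+cx^2\ \text{is convex},
\end{equation}
one can assign a loss $f_g$ so that
\begin{itemize}
\item[(i)] $f_g$ is smooth and coercive, satisfies Assumptions 1 and 3, and has an $L$-Lipschitz gradient;
\item[(ii)] the jet of $f_g$ at $X$ is determined by $X$ and the jet of $g$ at $\Pi(X)$;
\item[(iii)] if $X$ is a lifted stationary point for $f_g$ with $\F(X)\le\F(X^0)$, then $\Pi(X)$ is a critical point of $g$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\C$ be the compact convex set given by
\[
\tfrac18\le X_{11}\le1,\qquad |X_{12}|,|X_{31}|\le X_{11},\qquad |X_{ij}|\le1\ \text{ for all }i,j .
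\]
Let $X^{\rm out}$ be $X$ with its leading $3\times2$ block replaced by zeros. On $\C$ define $\pi(X)=(X_{12},X_{31},1)/X_{11}\in\B$ and
\[
h_g(X)=g(\pi(X))+c\,\frac{X_{12}^2+X_{21}^2}{X_{11}}+2cX_{22}+\|X^{\rm out}\|_F^2 .
\]
The function $g(\pi(X))+cX_{12}^2/X_{11}$ equals $X_{11}\cdot(zg+cx^2)(\pi(X))$, which is the perspective of a convex function. Hence $h_g$ is convex. If $X\in\C$ has rank one, then $X_{22}=X_{12}X_{21}/X_{11}$, and so
\begin{equation}\label{onrank}
h_g(X)=g(\pi(X))+c\,\frac{(X_{12}+X_{21})^2}{X_{11}}+\|X^{\rm out}\|_F^2\ge0 .
\end{equation}

By \eqref{onrank} and the description of the zeros of $g_0$, all rank-one zeros of $h_{g_0}$ lie in $\inte\C$. By compactness, there is $\tau\in(0,1]$ such that
\[
\mathcal N:=\{X\in\C:\ \rank(X)=1,\ h_{g_0}(X)\le\tau\}\subset\inte\C .
\]
Let $X^0\in\mathcal N$ have the single nonzero entry $X^0_{11}=1/4$, and let $K=1+\max_\C|h_{g_0}|$. Then \eqref{class} gives $|h_g|\le K$ and $h_g(X^0)\le\tau$.

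We now extend $h_g$. Take a large multiple of the distance to the convex hull of $\mathcal N$, subtract $K+2$, and mollify at a small scale. This gives a smooth convex coercive function $q$, independent of $g$ and with bounded first and second derivatives, such that
\[
q<-K-1\ \text{ on }\mathcal N,\qquad q\ge K+4\ \text{ outside }\inte\C .
\]
Let $\omega$ be the convolution of $|\cdot|$ with an even mollifier supported in $[-1,1]$. The function $\mathsf m(a,b)=(a+b+\omega(a-b))/2$ is smooth, convex and nondecreasing in each variable. It is at least $\max\{a,b\}$, with equality for $|a-b|\ge1$. Define
\[
f_g=K+\mathsf m(h_g,q)\ \text{ on }\C,\qquad f_g=K+q\ \text{ outside }\C .
\]
The two formulas agree near $\partial\C$. Hence $f_g$ is smooth, convex, nonnegative and coercive, and its first two derivatives are bounded uniformly in $g$. Moreover, $f_g=K+h_g$ near $\mathcal N$. Let $\Pi$ be the Euclidean projection onto $\C$ followed by $\pi$. Then (ii) is clear.

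Suppose first that $\lambda=K+2$. Then $\F_{\ell_0}(X^0)\le K+\tau+\lambda\le2K+3$, whereas $f_g\ge2K+4$ outside $\C$. This gives Assumption 3 with $R$ independent of $g$. We claim that
\begin{equation}\label{claim}
\text{\eqref{ls} and }\F_{\ell_0}(X)\le\F_{\ell_0}(X^0)\ \Longrightarrow\ \Pi(X)\text{ is a critical point of }g.
\end{equation}
Indeed, such an $X$ lies in $\C$, so it is nonzero. Its rank is one, since $2\lambda=2K+4$. Thus $h_{g_0}(X)\le h_g(X)\le f_g(X)-K\le\tau$, that is, $X\in\mathcal N$. Therefore $X$ is stationary for \eqref{onrank} on the rank-one matrices.

Multiply the rows after the third and the columns after the second by $1+t$, and differentiate at $t=0$. This gives $X^{\rm out}=0$. The nearby rank-one matrices with $X^{\rm out}=0$ have the coordinates $(x,y,z)=\pi(X)$ and $v=X_{12}+X_{21}$, in which \eqref{onrank} reads $g(x,y,z)+czv^2$. Hence $v=0$ and $\nabla g(\pi(X))=0$. As $\pi(X)\in\inte\B$, \eqref{claim} follows.

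For general $\lambda$ and $L_f$, replace $f_g$, $X^0$ and $\Pi$ by $\frac{\lambda}{K+2}f_g(\beta\,\cdot)$, $X^0/\beta$ and $\Pi(\beta\,\cdot)$. Here $\beta>0$ is so small that all the losses become $L_f$-Lipschitz. This preserves \eqref{claim}, and (i) holds. Finally, a point as in (iii) satisfies $\F_{\ell_0}(X)=\F(X)\le\F(X^0)\le\F_{\ell_0}(X^0)$, so \eqref{claim} applies.
\end{proof}

\section{Hard losses and their lower bound analysis}

In this section, we construct the functions $g$. We first show how to hide a function of $(x,z)$ on a rapidly oscillating surface. Then we arrange that the candidates for critical points form a comb, with many teeth parallel to the $z$-axis and a spine at $z=3$ or $z=6$. An algorithm has to visit many teeth or travel to the spine. Afterwards the construction is repeated inside one tooth.

\subsection{Hiding a function on a surface}

Put $w_0=0$, $\delta_0=1/4$, $\varepsilon_0=1$ and $T_0=g_0$. For $k\ge1$, the $k$th \emph{move} consists of a smooth function $w_k$ on $[-1,1]$, a number $\delta_k>0$ and an admissible function $E_k(x,z)$, subject to
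\begin{equation}\label{nest}
\|w_k-w_{k-1}\|_\infty+3\delta_k\le\delta_{k-1}.
\end{equation}
In particular $|w_k|\le1/4$. Write $u_k=y-w_k(x)$, and consider the closed subsets
\[
S_k=\{|u_k|\le\delta_k\},\quad S_k^+=\{|u_k|\le3\delta_k\},\quad \Sigma_k=\{2\delta_k\le|u_k|\le3\delta_k\}
\]
of $\B$. By \eqref{nest}, $S_k^+\subset S_{k-1}$, where $S_{-1}=\B$. For an infinite sequence of moves and weights $\varepsilon_k>0$, define
\begin{gather*}
T_k=\chi\Big(\frac{u_{k-1}}{\delta_{k-1}}\Big)\Big(z^{-2}\psi_{\delta_k}(u_k)+E_k(x,z)\Big)\quad(k\ge1),\\
g=\sum_{k\ge0}\varepsilon_kT_k,\qquad E=\sum_{k\ge0}\varepsilon_kE_k .
\end{gather*}
The cutoff in $T_k$ equals $1$ near $S_{k-1}$, and
\begin{equation}\label{supp}
T_l=0\ \text{ outside }S_k^+\quad\text{for all }l>k .
\end{equation}

\begin{lemma}\label{lem:hide}
There are thresholds $\bar\varepsilon_k>0$, depending only on the first $k$ moves and on $\varepsilon_1,\dots,\varepsilon_{k-1}$, such that the following hold if $\varepsilon_k\le\bar\varepsilon_k$ for all $k\ge1$.
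\begin{itemize}
\item[(i)] The series for $g$ and $E$ converge with all derivatives, and $g$ satisfies \eqref{class}.
\item[(ii)] Every critical point $(x,y,z)$ of $g$ lies in all the sets $S_k$ and satisfies $\nabla E(x,z)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We require $\varepsilon_k(\|T_k\|_{C^{k+1}}+\|E_k\|_{C^{k+1}})\le2^{-k}\tau$. Since $T_k\ge0$, this gives everything except convexity. Let
\[
F_0=zg_0+(c-1)x^2,\qquad F_k=F_{k-1}+2^{-k}x^2+\varepsilon_kzT_k .
\]
Then $F_0$ is convex and $F_k\to zg+cx^2$. Suppose that $F_{k-1}$ is convex. We show that $\nabla^2F_k\succeq0$ for small $\varepsilon_k$, in three cases.

Case 1. Outside $S_{k-1}^+$ we have $T_k=0$, and there is nothing to prove.

Case 2. On $\{|u_{k-1}|\le2\delta_{k-1}\}$, the jet of $T_k$ is that of an admissible function, by Lemma \ref{lem:adm}-(i). Hence the Hessian of $2^{-k}x^2+\varepsilon_kzT_k$ is positive semidefinite there for small $\varepsilon_k$.

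Case 3. Near $\Sigma_{k-1}$, the cutoffs in $T_1,\dots,T_{k-1}$ equal $1$. So the $(y,z)$-block of $\nabla^2(zT_l)$ is positive semidefinite for $l<k-1$. It is positive definite for $l=k-1$, by Lemma \ref{lem:adm}-(i). Since also $\nabla^2F_{k-1}\succeq0$, the matrix $\nabla^2F_{k-1}+2^{1-k}e_1e_1^T$ is positive definite on the compact set $\Sigma_{k-1}$. A small $\varepsilon_k$ preserves this.

(ii) On $\Sigma_k$, the derivative $\partial_yT_k=z^{-2}\psi_{\delta_k}'(u_k)$ is bounded away from zero. We may therefore require
\begin{equation}\label{shell}
\varepsilon_{k+1}|\partial_yT_{k+1}|<\varepsilon_k|\partial_yT_k|\quad\text{on }\Sigma_k .
\end{equation}
On $S_l$, the jets of $T_l$ and $E_l$ coincide. Together with \eqref{supp}, this gives
\[
\partial_yg=\varepsilon_k\partial_yT_k+\varepsilon_{k+1}\partial_yT_{k+1}\quad\text{on }S_{k-1}\setminus S_k .
\]
The first term is nonzero and has the sign of $u_k$. If $|u_k|\le2\delta_k$, the second term has the sign of $u_{k+1}$, which is the same by \eqref{nest}. If $|u_k|\ge3\delta_k$, it is zero. In the remaining case \eqref{shell} applies. Thus $\partial_yg\ne0$ outside $\bigcap_kS_k$. On this intersection the jets of $g$ and $E$ coincide.
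\end{proof}

\subsection{Stages of the construction}

For $s\in\{3,6\}$, let $b_s(z)=b\,\chi(3(z-s))$. This function equals $b$ near $s$ and vanishes for $|z-s|\ge1$. We fix $b>0$ so small that, on $[1,8]$,
\begin{equation}\label{bump}
|(zb_s)''|\le1,\qquad |b_s'(z)|<|p_s'(z)|\ \text{ for }z\ne s .
\end{equation}

The moves are grouped into stages $j=1,2,\dots$. Stage $j$ starts from an interval $I_{j-1}$ on which the current function $w$ has a constant value $\bar y$. Let $\delta$ be the current width, and let $\gamma$ be the minimum of $\delta$ and the length of $I_{j-1}$. The stage has two parameters, $s\in\{3,6\}$ and an integer $\ell\ge2$, and three kinds of moves.

\emph{Opening move.} By slightly perturbing a grid, choose $\ell^2$ points $(x_i,y_i)$ in $(\inte I_{j-1})\times(\bar y-\frac\delta2,\bar y+\frac\delta2)$, with distinct $x_i$ and mutual distances at least $\gamma/(2\ell)$. Let $D_i$ be the open disc of radius $\gamma/(8\ell)$ about $(x_i,y_i)$. Then
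\begin{equation}\label{discs}
\text{a planar sequence of length at most $a$ meets at most $1+4\ell a/\gamma$ discs $D_i$.}
\end{equation}
Choose compact intervals $J_i$ of a common positive length centered at $x_i$, and a number $\delta'\in(0,\delta/6]$. They are taken so small that the intervals $2J_i$ are disjoint, lie in $\inte I_{j-1}$, and satisfy
\[
Q_i:=2J_i\times[y_i-3\delta',y_i+3\delta']\subset D_i .
\]
Choose a smooth $\tilde w$ with $|\tilde w-w|\le\delta/2$ that equals $w$ outside $I_{j-1}$ and equals $y_i$ on $2J_i$. The move is $(\tilde w,\delta',0)$.

\emph{Intermediate moves.} There may be any number of these. Each changes $w$ by a constant, and has either $E_k=0$ or
\begin{equation}\label{comb}
E_k=p_s(z)\prod_{i\in A}\eta_{J_i}(x)\quad\text{for some }A\subset\{1,\dots,\ell^2\}.
\end{equation}

\emph{Closing move.} Select an index $i$ that belongs to all sets $A$ used in this stage, and put $I_j=J_i$. Keep $w$, divide the width by $3$, and take
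\begin{equation}\label{close}
E_k=\eta_{I_j}(x)\big(p_s(z)+\eta_{I_j,2I_{j-1}}(x)\,b_s(z)\big).
\end{equation}

The functions \eqref{comb} and \eqref{close} are admissible by Lemma \ref{lem:adm}-(ii) and \eqref{bump}. After the closing move $w$ is constant on $I_j$, so the next stage can start. We also allow a last stage that has infinitely many intermediate moves and never closes.

\begin{lemma}\label{lem:crit}
The thresholds in Lemma \ref{lem:hide} can be decreased, still depending only on the choices made so far, so that every critical point of $g$ satisfies $z\in[2,7]$, $x\in I_0$, and $x\in I_j$ for each closed stage $j$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:hide}-(ii), it suffices to show that $\nabla E\ne0$ at all other points with $|x|<1$. If $z\notin[2,7]$, then $W'(z)\ne0$, and every other contribution to $\partial_zE$ is zero or has the same sign. If $\frac12<|x|<1$, then $x\,\partial_xE_0>0$ and $x\,\partial_xE_k\ge0$ for all $k$.

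Now let $z\in[2,7]$ and $x\in I_{j-1}\setminus I_j$, where stage $j$ is closed. The terms preceding stage $j$ have zero gradient at $(x,z)$.

Case 1. $x\in\inte(2I_j)$. Every term of stage $j$ or of a later stage is nondecreasing as $x$ moves away from $I_j$ within $2I_j$. For the closing term \eqref{close} of stage $j$, we have $\eta_{I_j}'(x)\ne0$ and the second factor is positive. Hence $\partial_xE\ne0$.

Case 2. $x\in I_{j-1}\setminus\inte(2I_j)$. Let $\varepsilon$ be the weight of the closing move. To first order at $(x,z)$, the weighted sum of the terms of stage $j$ is
\[
a(x)p_s(z)+\varepsilon\,\eta_{I_j,2I_{j-1}}(x)\,b_s(z),\qquad\text{with }a(x)\ge\varepsilon .
\]
For $z\ne s$ its $z$-derivative is nonzero by \eqref{bump}. For $z=s$ its $x$-derivative is $\varepsilon b\,\eta_{I_j,2I_{j-1}}'(x)\ne0$. The points of Case 2 form a compact set, so the norm of this gradient has a lower bound $r_j>0$ there. For every later move $k$ we require $\varepsilon_k\|\nabla E_k\|_\infty\le2^{-k-1}r_j$. Then $\nabla E\ne0$. Only finitely many such requirements fall on each $\varepsilon_k$.
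\end{proof}

\subsection{Lower bound for deterministic algorithms}

From now on the weights obey the above thresholds. The first lower bound uses a resisting oracle in the sense of \cite{NY83}.

\begin{theorem}\label{th:det}
Let $m\ge3$, $n\ge2$, and let $\lambda,L_f,\nu$ satisfy Assumption 2. There exist $X^0$, $R$ and $L$ with the following property. For every deterministic algorithm, there is a smooth coercive loss with $L$-Lipschitz gradient, satisfying Assumptions 1 and 3, on which the algorithm does not succeed.
\end{theorem}

\begin{proof}
Take the data of Proposition \ref{pro:emb}. We construct $g$ while the algorithm runs, and we identify queries and iterates with their images under $\Pi$.

At the start of a stage, choose $s\in\{3,6\}$ at distance at least $3/2$ from the $z$-coordinate of the latest iterate. Choose $\ell$ with $\ell^2-1>1+4\ell/\gamma$. Make the opening move and put $A=\{1,\dots,\ell^2\}$. Then respond to each action as follows.

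Suppose that the action is a query at $(x,y,z)$, and that $k$ moves have been made. Make the intermediate move
\[
w_{k+1}=w_k\pm\delta_k/2,\qquad\delta_{k+1}=\delta_k/10,\qquad E_{k+1}=0,
\]
with the sign chosen so that $|y-w_{k+1}(x)|\ge\delta_k/2$. The query lies outside $S_{k+1}^+$. By \eqref{supp}, no later move affects the jet of $g$ there. By Proposition \ref{pro:emb}-(ii), we can thus return the exact jet of the final loss $f_g$.

Suppose that the action announces an iterate $(x,y,z)$. If $(x,y)\in D_i$ for some $i\in A$, delete $i$ from $A$. If now $|A|=1$, or if $|z-s|<1/2$, close the stage with an index in $A$ and start the next stage. Otherwise make the move \eqref{comb} with the current set $A$, keeping $w$ and dividing the width by $3$.

This produces an infinite sequence of moves, and hence a loss $f_g$ consistent with all answers. If only finitely many iterates are announced, the run does not succeed. Otherwise there are two cases.

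Case 1. All stages close. Consider the iterates from the last one before a stage to the one that closes it. Either they meet $\ell^2-1$ discs, or their $z$-coordinate changes by at least $1$. By \eqref{discs} and the choice of $\ell$, their length is at least $1$ in both situations. Different stages use different steps, and $\Pi$ is Lipschitz. So (P1) fails.

Case 2. Stage $j$ never closes. Then $A$ is eventually constant. All sufficiently late iterates avoid the open set
\[
U=\{|z-s|<1/2\}\cup\bigcup_{i\in A}(D_i\times\R).
\]
Let $(x,y,z)$ be a critical point of $g$. By Lemma \ref{lem:crit}, $x\in I_{j-1}$ and $z\in[2,7]$. Hence $0=\partial_zE=a(x)p_s'(z)$, where $a$ is the weighted sum of the products in \eqref{comb} over stage $j$. This sum is positive outside $\bigcup_{i\in A}J_i$. So either $z=s$, or $x\in J_i$ for some $i\in A$. In the latter case Lemma \ref{lem:hide}-(ii) gives $|y-y_i|\le\delta'$, so $(x,y)\in D_i$. Thus $U$ contains all critical points of $g$. By Proposition \ref{pro:emb}-(iii), (P2) and (P3) cannot both hold.
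\end{proof}

\begin{cor}
In the setting of Theorem \ref{th:det}, fix any parameters of the SPG algorithm of \cite{YZ21} and any deterministic rule for its free choices. There are a loss and a smoothing function satisfying the assumptions of \cite[Theorem 3.9]{YZ21} for which the iterates converge to a matrix that is not a lifted stationary point of \eqref{lc}.
\end{cor}

\begin{proof}
For a convex loss with Lipschitz gradient, $\tilde f(X,\mu)=f(X)$ is a smoothing function in the sense of \cite[Definition 3.1]{YZ21}. With this choice, SPG is a deterministic algorithm as in Definition \ref{def:alg}. Take the loss given by Theorem \ref{th:det}. By \cite[Lemma 3.5]{YZ21}, $\F(X^k)$ is nonincreasing, so the iterates are bounded by coercivity. By \cite[Lemma 3.7-(iii)]{YZ21}, bounded iterates have finite length. Thus (P1) and (P3) hold, and (P2) must fail.
\end{proof}

\subsection{Lower bound for randomized algorithms}

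The second lower bound uses a random loss that is chosen independently of the algorithm.

\begin{theorem}\label{th:rand}
Let $m,n,\lambda,L_f,\nu,X^0,R,L$ be as in Theorem \ref{th:det}. There is a probability distribution on the losses described there under which every randomized single-sequence algorithm succeeds with probability zero. In particular, each such algorithm fails almost surely on some fixed loss.
\end{theorem}

\begin{proof}
We use no intermediate moves, so stage $j$ consists of the moves $2j-1$ and $2j$. Let its parameter $s_j$ alternate between $3$ and $6$, and choose $\ell_j$ so that
\begin{equation}\label{ell}
(1+4j\ell_j/\gamma_j)/\ell_j^2\le2^{-j}.
\end{equation}
Close the stage with an index $i_j$ drawn uniformly from $\{1,\dots,\ell_j^2\}$, independently for different $j$. At each move there are only finitely many possible histories. Hence the interval lengths, the numbers $\ell_j$, the widths $\delta_k$ and the weights $\varepsilon_k$ can be chosen to be nonrandom. The opening move of stage $j$ depends only on $i_1,\dots,i_{j-1}$.

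Let $Q^j$ be the selected rectangle $Q_{i_j}$ of stage $j$, and let $Q^0=[-1,1]^2$. Then $Q^j\subset\inte Q^{j-1}$, and these rectangles shrink to a point $(x^*,y^*)$. By Lemmas \ref{lem:hide} and \ref{lem:crit}, every critical point of $g$ lies on the segment $\{(x^*,y^*)\}\times[2,7]$. Define
\[
V_j=Q^j\times[1,8],\qquad H_j=Q^{j-1}\times[s_j-1,s_j+1].
\]

Fix $i_1,\dots,i_{j-1}$ and a point $\xi=(x,y,z)\notin H_j$. We claim that the jet of $g$ at $\xi$ is the same for all $(i_j,i_{j+1},\dots)$ with $\xi\notin V_j$. The terms $T_k$ with $k\le2j-1$ are already fixed, so by \eqref{supp} we may assume that $\xi\in S_{2j-1}^+$. Then $\xi\notin V_j$ means that $x\notin2I_j$. Near such an $x$,
\[
w_k=w_{2j-1}\ \ (k\ge2j),\qquad \eta_{I_l}=1\ \ (l\ge j),\qquad \eta_{I_l,2I_{l-1}}=1\ \ (l>j).
\]
The only remaining random expression is $\eta_{I_j,2I_{j-1}}(x)b_{s_j}(z)$. If $x\notin2I_{j-1}$, its first factor equals $1$ nearby. If $x\in2I_{j-1}$, then $(x,y)\in Q^{j-1}$, because $\xi\in S_{2j-1}^+$. In that case $|z-s_j|>1$, and the second factor vanishes nearby. This proves the claim.

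Let $\xi^k=\Pi(X^k)$. Let $\mathcal E_j$ be the event that for some $k$
\[
\xi^k\in V_j,\qquad \xi^0,\dots,\xi^{k-1}\notin V_j\cup H_j,\qquad \sum_{l<k}\|\xi^{l+1}-\xi^l\|\le j .
\]
Condition on the seed and on $i_1,\dots,i_{j-1}$. Simulate the algorithm by answering each query from the common jet of the claim, until an iterate with image in $H_j$ has been generated. This jet is defined at all points outside $H_j$, since the rectangles $Q_i$ are disjoint. The simulated run does not depend on $i_j$. On $\mathcal E_j$ it agrees with the true run up to $X^k$, so it meets the disc $D_{i_j}$ within length $j$. By \eqref{discs} and \eqref{ell}, $\mathbb P(\mathcal E_j)\le2^{-j}$. By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal E_j$ occur.

It remains to show that in a successful run infinitely many $\mathcal E_j$ occur. By Proposition \ref{pro:emb}-(iii), the sequence $\{\xi^k\}$ then has finite length and converges to a point above $(x^*,y^*)$. In particular, it enters every $V_j$.

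Case 1. Some $\xi^k$ lies above $(x^*,y^*)$. Take the first such $k$. For large $j$, the earlier points lie outside $V_{j-1}$, which contains $V_j\cup H_j$. So $\mathcal E_j$ occurs for all large $j$.

Case 2. No $\xi^k$ lies above $(x^*,y^*)$. The intervals $[2,4]$ and $[5,7]$ are disjoint and the sequence converges. Hence there is $s\in\{3,6\}$ such that only finitely many $\xi^k$ satisfy $|z-s|\le1$. For large $j$, these points lie outside $V_{j-1}$. So, for all large $j$ with $s_j=s$, the sequence never meets $H_j$, and $\mathcal E_j$ occurs.

Thus the probability of success is zero. The last statement follows from Fubini's theorem.
\end{proof}

\section{Algorithms with finite length}

In this section, we prove the positive entries of Table \ref{tab}. The algorithms serve to show that the hypotheses of the lower bounds are needed. We make no claim about their efficiency.

\subsection{Randomization with additional evaluations}

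We combine Lipschitz branch and bound with a random search order. The harmonic sum below plays the same role as in the randomized algorithm for uniform task systems in \cite{BLS92}.

\begin{theorem}\label{th:pos}
Let $m,n\ge1$, and let $M\ge2$ be an integer with $H:=1+mn\ln M\le M/2$. There is a randomized algorithm such that, under Assumptions 1--3, its iterates converge to a global minimizer of \eqref{lc} and
\[
\mathbb E\sum_{k\ge0}\|X^{k+1}-X^k\|_F\le4MR\sqrt{mn}.
\]
In particular, it succeeds almost surely.
\end{theorem}

\begin{proof}
The function $\F$ has Lipschitz constant $\Lambda=L_f+\lambda\sqrt n/\nu$. By Assumption 3, the cube with center $X^0$ and side $4R$ contains a global minimizer. Subdivide it repeatedly into $M^{mn}$ equal cubes. A cube of level $l$ has diameter $d_l=4R\sqrt{mn}\,M^{-l}$. Order the children of every cube uniformly at random, independently for different cubes. This induces a lexicographic order on each level.

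In round $k$, evaluate $\F$ at the centers of all cubes of level $k$. Call the initial cube \emph{good}. Call a cube of level $k\ge1$ good if its parent is good and the value at its center exceeds the smallest value of this round by at most $\Lambda d_k$. Goodness is nonrandom. Every cube containing a global minimizer is good, and the center of a good cube of level $k$ has value at most $\min\F+2\Lambda d_k$. Let $C^k$ be the first good cube of level $k$, and announce its center as $X^k$.

We count a cube among its own ancestors and descendants. Let $t(C)$ be the supremum of the levels of the good descendants of $C$, with $t(C)=-1$ if there are none. For $k\ge l$, the ancestor of $C^k$ at level $l$ is the first cube of that level with $t(C)\ge k$. As $k$ grows, it only moves forward in the order, so it is eventually constant. Hence $\{X^k\}$ converges, and its limit is a global minimizer.

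Call a cube \emph{used} if it is an ancestor of some $C^k$. Call it a \emph{record} if $t(C)$ strictly exceeds $t(C')$ for all earlier siblings $C'$. All ancestors of a used cube, apart from the initial cube, are records. The $i$th child of a given cube is a record with probability at most $1/i$, so the expected number of records among its children is at most $H$. By independence of the orders, the expected number of used cubes of level $l$ is at most $H^l$.

For each $k$, consider the largest ancestor of $C^{k+1}$ that is not an ancestor of $C^k$, and let $l$ be its level. This cube is used for the first time in round $k+1$. Both $X^k$ and $X^{k+1}$ lie in its parent, so $\|X^{k+1}-X^k\|_F\le d_{l-1}$. The expected length is therefore at most
\[
\sum_{l\ge1}H^ld_{l-1}\le2Hd_0\le Md_0 .\qedhere
\]
\end{proof}

With a fixed order, the same proof gives a deterministic algorithm whose iterates converge to a global minimizer. So Theorem \ref{th:det} becomes false if (P1) is weakened to convergence.

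\subsection{Sparse and group sparse vectors}

Let $x\in\R^d$ be split into blocks $x_{(1)},\dots,x_{(r)}$, and consider
\begin{equation}\label{vec}
\min\ \F(x):=f(x)+\lambda\sum_{i=1}^r\phi(\|x_{(i)}\|_2).
\end{equation}
Blocks of size one give the unconstrained form of the model in \cite{BC20}. A single block gives \eqref{lc} with $n=1$. Here $x$ is a lifted stationary point if each of its nonzero blocks has norm at least $\nu$, and $x$ minimizes $f$ among the vectors supported on those blocks.

We use the Steiner point of a nonempty compact convex set $P\subset\R^e$,
\[
\st(P)=e\int_{\|v\|=1}\Big(\max_{x\in P}\langle v,x\rangle\Big)v\,dv ,
\]
where $dv$ is the uniform probability measure. It lies in the relative interior of $P$ \cite{S14}. Let $P_0\supset P_1\supset\cdots$ lie in the ball of radius $R$ about the origin. Their support functions decrease, so $\st(P_k)\to\st(\bigcap_kP_k)$. By telescoping, this sequence has length at most $eR$. This estimate is taken from nested convex body chasing \cite{BKLLS20}.

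\begin{theorem}\label{th:vec}
Under Assumptions 1--3, there is a deterministic single-sequence algorithm for \eqref{vec} that uses only values and subgradients and always succeeds. Its iterates have length at most $(r+1)(d+3)R$.
\end{theorem}

\begin{proof}
Let $\mathcal T(x)$ be $x$ with all blocks of norm less than $\nu$ replaced by zero. Since $L_f<\lambda/\nu$, we have $\F(\mathcal T(x))\le\F(x)$. The algorithm works in phases. The first phase starts at the truncation of the initial point.

Let a phase start at $\hat x$, and let $V$ be the space of vectors supported on the nonzero blocks of $\hat x$. If $V=\{0\}$, stay at $0$. Otherwise put $x^0=\hat x$. Let $g^k$ be the projection onto $V$ of the subgradient obtained at $x^k$, and let $f_k=\min_{i\le k}f(x^i)$. Define
\[
P_k=\{x\in V:\ \|x\|\le R,\ \ f(x^i)+\langle g^i,x-x^i\rangle\le f_k\ \text{ for }i\le k\},
\]
and let $x^{k+1}=\st(P_k)$, computed in $V$. If some $x^k$ satisfies $\F(x^k)\le\F(\hat x)$ and one of its blocks in $V$ has norm less than $\nu$, start a new phase at $\mathcal T(x^k)$.

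The value of $\F$ at the start of a phase never increases. By convexity and Assumption 3, the nested sets $P_k$ therefore contain $\{x\in V:f(x)\le f_k\}$. Each new phase has fewer blocks, so there are at most $r+1$ phases. In each phase the truncation has length at most $R$, the first step at most $2R$, and the remaining steps at most $dR$ in total. This proves the length bound.

Consider the last phase, and assume that $V\ne\{0\}$. Its iterates converge to $\bar x=\st(P)$, where $P=\bigcap_kP_k$. From $x^{k+1}\in P_k$ we get
\[
f_k\le f(x^k)\le f_k+L_f\|x^{k+1}-x^k\|,
\]
so $f(\bar x)=\lim_kf_k$. Suppose that $\bar x$ does not minimize $f$ on $V$. Then $P$ contains the nonempty relatively open set $\{x\in V:f(x)<f(\bar x)\}$. Hence $P$ contains a ball in $V$ of some radius $\varrho>0$ about its Steiner point $\bar x$. The $k$th constraint gives
\[
\langle g^k,\bar x-x^k\rangle+\varrho\|g^k\|\le0 .
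\]
Thus $g^k=0$ as soon as $\|x^k-\bar x\|<\varrho$. These iterates minimize $f$ on $V$, and so does their limit, a contradiction.

Hence $\bar x$ minimizes $f$ on $V$. Every block of $\hat x$ in $V$ carries the full penalty $\lambda$, so $\F(\bar x)\le\F(\hat x)$. If a block of $\bar x$ in $V$ had norm less than $\nu$, this inequality would be strict, and a late iterate would have started a new phase. Therefore $\bar x$ is a lifted stationary point, and (P1)--(P3) hold.
\end{proof}

\end{document}
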